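# ON THE OPTIMAL PROCEDURES FOR A QUASI-LINEAR RECURRENCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask which sequences of decisions can be uniquely optimal, for all large $n$, in Bellman's problem of collecting $n$ units before termination, with bounded prizes and real probabilities. For two operations they are exactly the sequences which are eventually constant or have bounded runs. For three or more there is a further obstruction. If auxiliary operations are admitted, the decisions can be prescribed at will on every set of upper Banach density less than $1/2$, and on no set of density greater than $1/2$. We also find, within a factor of two, the largest growth rate of the number of words in an optimal sequence on $K$ letters. The same results hold for solvency games with positive drifts and largest gain one.

## §1. Introduction

Our aim in this note is to find out which sequences can occur as the maximizing indices in the recurrence

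$$(1)\qquad u(n)=\operatorname*{Max}_i\sum_{k=1}^R p_{ik}u(n-k),\quad n\ge1;\qquad u(n)=1,\quad n\le0,$$

of Bellman [3, §4]. There are finitely many operations. The $i$-th yields $k$ units with probability $p_{ik}$, and ends the process with probability $p_{i0}=1-\sum_{k\ge1}p_{ik}$, where $0<p_{i0}<1$. We call these data a *game*. A game *realizes* a sequence $\sigma$ if, for all large $n$, the maximum in (1) is attained at $i=\sigma(n)$ and at no other index.

Bellman obtains his asymptotic formulas by arguing that a choice whose characteristic root exceeds all the others is eventually the only one used. When roots are tied, the decisions need not settle down. Bather [2] gave a non-periodic example for finite Markov decision processes. For the closely related solvency games of Berger, Kapur, Schulman and Vazirani [4], Guilmant, Luca, Mayr, Ouaknine and Worrell [6] recently found two actions whose unique optimal strategy is not eventually periodic. Their example, which comes from an irrational rotation, is the closest earlier work.

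We treat the inverse problem. After two preparatory sections, we solve it for two operations in §4. In §5 we show that density $1/2$ is the threshold for prescribing decisions among three or more operations, when auxiliary operations are allowed. In §6 we count words, and in §7 we pass to solvency games.

The game, including $R$, depends on the sequence to be realized, and we do not control an initial segment of the decisions. The probabilities are real numbers. They cannot always be rational, since uncountably many sequences are realized.

## §2. A Homogeneous Recurrence

For a Laurent series $A=\sum A[k]z^k$ and a two-sided sequence $x$, write $Ax(n)=\sum_kA[k]x(n-k)$. All coefficients are real. With $P_i=\sum_{k\ge1}p_{ik}z^k$, the recurrence (1.1) reads

$$(1)\qquad \operatorname*{Min}_i w_i(n)=0,\quad n\ge1,\qquad\text{where } w_i=(1-P_i)u .$$

As in [6, §3.2], we shall work with what is left of the characteristic polynomials after a common factor is removed and the variable is rescaled.

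Let $\sigma:\mathbb Z\to\{1,\dots,K\}$, $K\ge2$. We say that polynomials $E_1,\dots,E_K$ *carry* $\sigma$ if the following holds for each $N$. To every family $T=(T_i)$ of polynomials of degree at most $N$, sufficiently near $(E_i)$, there belongs a two-sided sequence $x^T$, each term of which is continuous in $T$, such that for all $n$

$$(2)\qquad T_{\sigma(n)}x^T(n)=0,\qquad T_ix^T(n)>0\quad\text{for } i\ne\sigma(n).$$

**Lemma 1.** *Suppose that $E_1,\dots,E_K$ carry $\sigma$, and that $\operatorname{Min}_iE_i[n]=0$ for every $n$. Then a game with $K$ operations realizes $\sigma$.*

**Proof.** Fix $N\ge 2+\operatorname{Max}\deg E_i$, let $j=\sigma(N)$, and put

$$(3)\qquad E_j^*=E_j+\delta+\delta z^{N-1},\qquad E_i^*=E_i+\delta+\delta z^N\quad(i\ne j).$$

We still have $\operatorname{Min}_iE_i^*[n]=0$ for $1\le n<N$. Let $\Omega$ be the cube of families $T$ obtained from $E^*$ by changing the coefficients with indices $1,\dots,N-1$ by at most $\delta/(2N)$ each. Fix $\delta>0$ so small that $x^T$ is defined on $\Omega$.

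Let $H=1+z+\dots+z^N$. Each coefficient of $HT_i$, up to its degree, is a sum of consecutive coefficients of $T_i$ which includes the constant or the leading one. It therefore lies between $\delta/2$ and a bound independent of $T\in\Omega$.

For $0<\zeta<1$ and $T\in\Omega$, set

$$(4)\qquad d(n)=\zeta^{-n}\quad(n\le0),\qquad d(n)=\zeta x^T(n)\quad(n\ge1).$$

Then

$$(5)\qquad T_id(n)=T_i[n]+\zeta r_{in}(T,\zeta),\qquad 1\le n\le N,$$

where the $r_{in}$ are continuous in $T$ and uniformly bounded. For small $\zeta$, the map which replaces $T_i[n]$ by $E_i^*[n]-\zeta r_{in}(T,\zeta)$, for $1\le n<N$, takes $\Omega$ into itself. By Brouwer's theorem it has a fixed point $T$. For this $T$ we have $T_id(n)=E_i^*[n]$ when $1\le n<N$.

At $n=N$ we have $T_jd(N)=\zeta T_jx^T(N)=0$, because $\deg T_j<N$, while $T_id(N)=\delta+O(\zeta)>0$ for $i\ne j$. For $n>N$ we have $T_id(n)=\zeta T_ix^T(n)$. Hence

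$$(6)\qquad \operatorname*{Min}_iT_id(n)=0,\qquad n\ge1,$$

and $\sigma(n)$ is the only minimizing index when $n\ge N$.

It remains to produce probabilities. Put

$$(7)\qquad S_i(z)=\frac{H(\zeta z)T_i(\zeta z)}{T_i[0]},\qquad 1-P_i(z)=\Big(1-\frac z2\Big)S_i(z).$$

By the uniform bounds above, we may suppose $\zeta$ to have been chosen so small that $0\le S_i[k]\le S_i[k-1]/3$ for $k\ge1$. Then $P_i$ has non-negative coefficients and no constant term, and $1-P_i(1)=S_i(1)/2$ lies in $(0,1)$. Thus the $P_i$ define a game, in which all the operations have the same characteristic root $1/2$.

Let $u(n)=1$ for $n\le0$, and determine $u(n)$ recursively for $n\ge1$ by

$$\Big[\Big(1-\frac z2\Big)H(\zeta z)\Big]u(n)=\tfrac12H(\zeta)\,\zeta^nd(n).$$

By (4), this equation holds for $n\le0$ as well. Applying $T_i(\zeta z)/T_i[0]$, we obtain

$$(1-P_i)u(n)=\frac{H(\zeta)\zeta^n}{2T_i[0]}\,T_id(n).$$

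So (6) gives (1), with the same minimizing indices. ∎

## §3. An Affine Equation

Polynomials which carry a given sequence will come from a simpler, two-sided problem with no sign conditions on the coefficients. Let $\sigma:\mathbb Z\to\{1,\dots,K\}$ have *bounded runs*, that is, no more than $L$ consecutive equal terms for some $L$. A *model* for $\sigma$ consists of numbers $c_i$, Laurent polynomials $B_i$, and a bounded sequence $h^0$, subject to the following conditions.

(1) (a) $c_i+B_ih^0(n)$ is zero for $i=\sigma(n)$, and is otherwise at least a fixed $\gamma>0$.

(b) The operator $\mathcal Lh(n)=B_{\sigma(n)}h(n)$ has a bounded inverse on $\ell^\infty(\mathbb Z)$.

We shall continue $h^0$ to nearby equations by a contraction, in the manner of the anti-integrable limit of Aubry and Abramovici [1]. For $\kappa>1$ we use the submultiplicative norm $\|A\|=\sum|A[k]|\kappa^{|k|}$.

**Lemma 2.** *Let a model be given. After a suitable constant is added to $h^0$ and the $c_i$ are adjusted accordingly, there are, for each sufficiently small $\epsilon>0$, constants $\kappa>1$ and $\eta,\gamma',C>0$ with the following properties. The functions*

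$$(2)\qquad \tau_i=\epsilon c_i+(1-z)B_i$$

*are positive on $[1/\kappa,\kappa]$. Whenever $\|\tau_i'-\tau_i\|<\eta$ for all $i$, there is a positive sequence $d$, with $d(0)=1$ and each term continuous in $\tau'$, such that for all $n$ and $k$*

$$(3)\qquad \tau'_{\sigma(n)}d(n)=0,\qquad \tau_i'd(n)\ge\gamma'd(n)\ \ (i\ne\sigma(n)),\qquad d(n-k)\le C\kappa^{|k|}d(n).$$

**Proof.** Let $\mu^+$ and $\mu^-$ be the limits, as $k\to\infty$, of the supremum and the infimum of the means of $k$ consecutive terms of $h^0$. They exist by subadditivity. Averaging (1a) over long intervals on which these means are nearly attained gives

$$c_i+B_i(1)\mu^\pm\ge\gamma/(L+1).$$

Add a constant to $h^0$ so that $\mu^\pm=\pm\mu_0$. We can then choose $\mu>\mu_0$ with $c_i>\mu|B_i(1)|$ for all $i$. Put $\kappa=e^{\epsilon\mu}$. For $|y|\le\mu$ and small $\epsilon$,

$$\tau_i(e^{\epsilon y})=\epsilon\big(c_i-yB_i(1)\big)+O(\epsilon^2)>0 .$$

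Fix $\delta>0$, independent of $\epsilon$, with $4\delta\le\mu-\mu_0$ and $4\delta\sum_k|B_i[k]|\le\gamma$ for all $i$. For $h$ in the ball $\|h-h^0\|_\infty\le\delta$, define $d$ by

$$(4)\qquad d(0)=1,\qquad d(n-1)=(1-\epsilon h(n))\,d(n).$$

Any $k$ consecutive terms of $h$ have a sum of modulus at most $(\mu_0+2\delta)k+C_0$, with $C_0$ fixed. Taking logarithms in (4), we find for small $\epsilon$ that

$$d(n-k)/d(n)\le C_1e^{\epsilon(\mu_0+3\delta)|k|}\le C_1e^{-\epsilon\delta|k|}\kappa^{|k|}.$$

The Lipschitz constant of this ratio, as a function of $h$, is at most $2\epsilon|k|$ times the same bound. Hence both the ratio and its Lipschitz constant are at most $C\kappa^{|k|}$. It follows that, for any series $A$ of finite norm, the map $h\mapsto (Ad(n)/d(n))_n$ has supremum norm and Lipschitz constant at most $C\|A\|$.

Since $(1-z)d(n)=\epsilon h(n)d(n)$, we have

$$(5)\qquad \frac{\tau_i'd(n)}{\epsilon d(n)}=c_i+B_ih(n)+\Theta_i(h)(n),$$

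where

$$\Theta_i(h)(n)=\sum_kB_i[k]\,h(n-k)\Big(\frac{d(n-k)}{d(n)}-1\Big)+\frac{(\tau_i'-\tau_i)d(n)}{\epsilon d(n)} .$$

The sum is finite, so its supremum norm and Lipschitz constant are $O(\epsilon)$. Those of the last term are at most $C\eta/\epsilon$. By choosing first $\epsilon$ and then $\eta$, we make all of these as small as we please.

Put $\Theta(h)(n)=\Theta_{\sigma(n)}(h)(n)$. The map $h\mapsto h^0-\mathcal L^{-1}\Theta(h)$ is then a contraction of the ball into itself, uniformly in $\tau'$, and its fixed point is continuous in $\tau'$. At the fixed point, (5) vanishes for $i=\sigma(n)$. For the other $i$ it is at least $\gamma/2$, once $|\Theta_i|\le\gamma/4$. This proves (3), with $\gamma'=\epsilon\gamma/2$. ∎

We note a consequence. Suppose that polynomials $E_i$ and a series $F$ of finite norm satisfy

$$(6)\qquad \|FE_i-\tau_i\|<\eta,\qquad i=1,\dots,K .$$

Then the $E_i$ carry $\sigma$. Indeed, for $T$ near $E$ we apply the lemma to $\tau_i'=FT_i$ and take $x^T=Fd$. The last inequality in (3) gives absolute convergence and continuity in $T$, and $T_ix^T=\tau_i'd$.

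**Lemma 3.** *A sequence on $K$ letters which has bounded runs and possesses a model is realized by a game with $K+1$ operations.*

**Proof.** Choose $\kappa<\kappa_1<\kappa_2$ so that the $\tau_i$ are positive on $[1/\kappa_2,\kappa_2]$. For large $M$ the functions

$$\tau_i^*=\tau_i+(z/\kappa_1)^M+(\kappa_1z)^{-M}$$

are positive on $(0,\infty)$, since the added terms dominate outside that interval. They also satisfy $\|\tau_i^*-\tau_i\|<\eta$.

We use a theorem of Pólya [7, §2.24]: if a polynomial is positive on $[0,\infty)$ and $a>0$, then its product with every sufficiently high power of $z+a$ has non-negative coefficients. Thus the polynomials $E_i=(z+\kappa_1)^{M'}z^M\tau_i^*$ have non-negative coefficients for large $M'$. They satisfy (6) with $F=z^{-M}(z+\kappa_1)^{-M'}$, which has finite norm because $\kappa_1>\kappa$.

Adjoin $E_{K+1}=z^D(E_1+\dots+E_K)$, where $D$ exceeds the degrees of $E_1,\dots,E_K$. Now $\operatorname{Min}_iE_i[n]=0$ for every $n$. By (3),

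$$T_{K+1}x^T(n)\ge\gamma'd(n-D)-C\|F\|\,\Big\|T_{K+1}-z^D\sum_{i\le K}T_i\Big\|\,d(n).$$

Since $d(n)\le C\kappa^Dd(n-D)$, this is positive for all $n$ when $T$ is near $E$. So the enlarged family carries $\sigma$, and Lemma 1 applies. ∎

## §4. Two Operations

For two letters the additional operation can be dispensed with.

**Theorem 1.** *A sequence with values in $\{1,2\}$ is realized by a game with two operations if and only if it is eventually constant or has bounded runs.*

**Proof.** Necessity is an interchange argument of the familiar kind, and holds for any number of operations. From (2.1) we have $(1-P_i)w_j=(1-P_j)w_i$, that is,

$$(1)\qquad w_j(n)-w_i(n)=\sum_{k=1}^Rp_{ik}w_j(n-k)-\sum_{k=1}^Rp_{jk}w_i(n-k).$$

Suppose that $i$ is the only optimal operation at the positive integers $n-R,\dots,n-1$. For $j\ne i$ the first sum is then positive and the second is zero. Hence $i$ is the only optimal operation at $n$, and by induction at every later place.

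An eventually constant sequence, with final value $1$ say, is realized by $R=1$, $p_{11}=1/2$, $p_{21}=1/4$.

Now let $\sigma$ have bounded runs, and extend it to $\mathbb Z$ with the same property. The expressions $1+h(n)$ and $1-h(n)$ furnish a model, with $h^0(n)=-1$ where $\sigma(n)=1$ and $h^0(n)=1$ where $\sigma(n)=2$. For small $\epsilon$, Lemma 2 gives $\tau_1=a-z$ and $\tau_2=z-b$, with $0<b<1/\kappa$ and $a>\kappa$. The series

$$(2)\qquad \frac1{\tau_2}=\sum_{k\ge1}b^{k-1}z^{-k},\qquad \frac1{\tau_1}=\sum_{k\ge0}a^{-k-1}z^k$$

have finite norms, positive coefficients, and disjoint sets of exponents. Truncate both at $k=M$, multiply by $z^M$, and call the results $E_1$ and $E_2$ respectively. For large $M$, condition (3.6) holds with $F=z^{-M}\tau_1\tau_2$. Lemma 1 completes the proof. ∎

## §5. An Interpolation Problem

With more operations, we ask how many of the decisions may be dictated. Call a set $I$ of positive integers *$m$-free* if, for every $s:I\to\{1,\dots,m\}$, there is a game in which $s(n)$ is the only optimal operation for all large $n\in I$. The game may have any finite number of further operations. The upper Banach density of a set of integers is

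$$D(I)=\lim_{\ell\to\infty}\ \operatorname*{Max}_t\ \frac{|I\cap\{t+1,\dots,t+\ell\}|}{\ell}.$$

**Theorem 2.** *A set $I$ is $2$-free if and only if it does not contain arbitrarily long intervals. For every $m\ge3$:*

*(a) if $D(I)>1/2$, then $I$ is not $m$-free;*

*(b) if $D(I)<1/2$, then $I$ is $m$-free;*

*(c) among sets with $D(I)=1/2$ both cases occur, and the set of even numbers is $m$-free.*

**Proof.** If $I$ contains arbitrarily long intervals, prescribe $1$ and $2$ alternately on longer and longer ones. By (4.1), no game complies. Otherwise, extend $s$ by the values $1$ and $2$ alternately along the complement of $I$, and apply Theorem 1.

*Proof of (a).* We use a linear form of the van Kampen–Flores obstruction, cf. [8]. Let $J\subset\{1,\dots,\ell\}$. Suppose that, in a certain game, for every $f:J\to\{1,2,3\}$ there is a $t\ge0$ such that $f(n)$ is the only optimal operation at $t+n$ for all $n\in J$. We claim that

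$$(1)\qquad 2|J|\le\ell+R .$$

The vector $x_f=(w_i(t+n))_{n\in J,\,i\le3}$ is a fixed linear function of $u(t+1-R),\dots,u(t+\ell)$. So all the $x_f$ lie in a subspace $V\subset\mathbb R^{3|J|}$ of dimension at most $\ell+R$. If (1) fails, then $\dim V^\perp>|J|$.

Assign to $y\in V^\perp$ the medians of its $|J|$ triples $(y_{n1},y_{n2},y_{n3})$. This map is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $y\ne0$. Changing the sign if necessary, we may suppose that $y$ has a positive coordinate. Let $f(n)$ be the position of a least entry of the $n$-th triple. Outside these positions, the entries of $y$ are non-negative and not all zero, and those of $x_f$ are positive. At these positions $x_f$ vanishes. Hence $\langle y,x_f\rangle>0$, a contradiction which proves (1).

Now suppose that $I$ has the following property.

(2) There are sets $J\subset\{1,\dots,\ell\}$, with $2|J|-\ell$ arbitrarily large, each of which has infinitely many translates contained in $I$.

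Choosing disjoint translates one after another, we define $s$ so that every function $J\to\{1,2,3\}$, for each of these sets, appears infinitely often. By (1), no game complies with $s$.

Finally, let $D(I)>\alpha>1/2$. For each $\ell$, infinitely many intervals of length $\ell$ contain at least $\alpha\ell$ points of $I$, since otherwise $D(I)\le\alpha$. One pattern $J$ recurs infinitely often among them, and so (2) holds.

*Proof of (b).* We construct a model. Choose $q$ so large that $D(I)+3/q<1/2$ and that $I$ contains no $q$ consecutive integers. In each interval $[qj,qj+q)$, $j\in\mathbb Z$, select an integer outside $I$ and call it a *marker*. Let $Z$ consist of $I$ and the markers, and put $s=0$ at the markers.

We first find a sequence $g$ with finitely many values, and a Laurent polynomial $B$, such that

$$(3)\qquad g=0\ \text{ on }Z,\qquad g\ge1\ \text{ off }Z,\qquad |Bg-s|\le\tfrac14\ \text{ on }Z .$$

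We use Beurling's interpolation theorem [5] in the following form. If $\Lambda\subset\mathbb Z$ and $D(\Lambda)<b/\pi$, then every bounded real function on $\Lambda$ extends to an entire function of exponential type at most $b$, real and bounded on the real axis.

Take $b=\pi(1/2-1/q)$. The theorem applies to $Z\cup C_r$ for each class $C_r=r+q\mathbb Z$, $0\le r<q$. Let $\phi_r(x)=\sin(\pi(x-r)/q)$. We obtain functions $U_r,X_r,Y_r$ with these values:

- $U_r=0$ on $Z$, and $U_r=1$ on $C_r\setminus Z$;
- $X_r=Y_r=0$ on $Z\setminus C_r$;
- $X_r=1$ and $Y_r=s/\phi_r'$ on $Z\cap C_r$.

Put

$$f=\lambda\sum_rU_r^2+\sum_r\phi_rX_rY_r .$$

The squares play the part that they have in the classical proof that cyclic polytopes are neighborly. On $Z$ we have $f=0$ and $f'=s$. For large $\lambda$ we have $f\ge2$ at all other integers.

Moreover, $f$ is bounded on the real axis and has type at most $b'=\pi-\pi/q$. Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ near $[-b',b']$ and is supported in $(-\pi,\pi)$. The sampling formula $f(x)=\sum_kf(k)\psi(x-k)$ gives

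$$f'(n)=\sum_k\psi'(k)f(n-k).$$

Let $B$ be a sufficiently long truncation of $\sum\psi'(k)z^k$, and obtain $g$ by rounding the numbers $f(n)$ to a sufficiently fine grid containing $0$. Then (3) holds.

Write $[h]_n=(h(n+k))_{|k|\le q'}$, where $q'$ is so large that $[g]_n$ determines $g$ and $Bg$ on $[n,n+2q]$. Let $\mathcal W$ be the finite set of vectors $W=[g]_n$ with $n$ a marker. By (3), $W$ determines which points of $[n,n+2q]$ lie in $Z$ and which are markers. It therefore determines the set $\mathcal R(W)$ of those $r\ge1$ for which $n+r$ lies outside $Z$ and precedes the next marker.

Our letters are the numbers $i=1,\dots,m$, the vectors $W\in\mathcal W$, and the pairs $(W,r)$ with $r\in\mathcal R(W)$. For small $\theta>0$, their affine expressions are

$$(4)\qquad\begin{aligned}
a_i(n)&=h(n)+\theta\big(i^2-2i\,Bh(n)\big),\\
a_W(n)&=h(n)+\theta^2\big(|W|^2-2\langle W,[h]_n\rangle\big),\\
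a_{W,r}(n)&=a_W(n-r)+\theta^3\big(h(n)-W_r\big),
\end{aligned}$$

where $|W|$ is the Euclidean norm. Define $\sigma(n)=s(n)$ on $I$, and $\sigma(n)=[g]_n$ at the markers. Off $Z$, let $\sigma(n)=([g]_{n'},\,n-n')$, where $n'$ is the last marker before $n$. Each interval $[qj,qj+q)$ contains a marker and a non-marker, so $\sigma$ has bounded runs.

Consider the system $a_{\sigma(n)}(n)=0$. From each equation with $n\notin Z$, subtract the equation at $n'$ and divide by $\theta^3$. This transformation is bounded and has a bounded inverse on $\ell^\infty$. The new equations are $h(n)-g(n)=0$ off $Z$. On $Z$ they differ from this by affine terms with coefficients $O(\theta)$. The linear part of the new system is thus the identity plus an operator of norm $O(\theta)$. This proves (3.1b), and gives a solution $h^0=g+O(\theta)$.

We check the inequalities of (3.1a) at $h^0$. All the estimates are uniform in $n$.

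Off $Z$, every $a_i$ and $a_W$ is at least $1-O(\theta)$.

On $Z$, write $y=Bg(n)$. For $0\le i\le m$ and $i\ne s(n)$, (3) gives

$$(i^2-2iy)-(s(n)^2-2s(n)y)=(i-y)^2-(s(n)-y)^2\ge\tfrac12 .$$

Subtracting $a_{\sigma(n)}(n)=0$, we see that at a point of $I$ every $a_W$, and every $a_i$ with $i\ne s(n)$, is at least $\theta/2-O(\theta^2)$. The same bound holds for every $a_i$ at a marker. At a marker we also have, for $W\ne[g]_n$,

$$a_W(n)=\theta^2\big(|W-[g]_n|^2+O(\theta)\big).$$

Consequently there is a $c>0$ such that, for small $\theta$, each $a_i(n)$ and $a_W(n)$ other than $a_{\sigma(n)}(n)$ is at least $c\theta^2$.

It follows that $a_{W,r}(n)\ge c\theta^2-O(\theta^3)$, unless $n-r$ is a marker with $[g]_{n-r}=W$. In that case $(W,r)=\sigma(n)$. So (4) is a model for small $\theta$, and Lemma 3 proves (b).

*Proof of (c).* Let $K\ge2$, and let $(v_j)_{j\in\mathbb Z}$ be any sequence in $\{1,\dots,K-1\}$. Define $\sigma$ by the following rule.

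(5) $\sigma(2j-1)$ is the odd member, and $\sigma(2j)$ the even member, of $\{v_j,v_j+1\}$.

All its runs have length one. For small $\theta>0$, put $h^0(2j-1)=\theta v_j^2$, $h^0(2j)=v_j$, and

$$e_i(n)=h(n-1)-\theta\big((2i-1)h(n)-i(i-1)\big).$$

At $h^0$ we have $e_i(2j)=\theta(v_j-i)(v_j-i+1)$, while $e_i(n)\ge1/2$ for odd $n$. Give the letter $i$ the expression $e_i(n)$ if $i$ is even, and $e_i(n+1)$ if $i$ is odd. Then (3.1a) holds. The operator $\mathcal L$ splits into $2\times2$ blocks with rows $(1,-\theta(2i-1))$, $i=v_j,v_j+1$. These are invertible and of finitely many kinds, so (3.1b) holds. By Lemma 3, every sequence (5) is realized by a game with $K+1$ operations.

Taking $K=2m$ and $v_j=2s(2j)-1$ for $j\ge1$, we get $\sigma(2j)=2s(2j)$. After renumbering the operations, this shows that the even numbers are $m$-free.

Now adjoin to the even numbers all numbers $1+\sum_{k\in S}4^k$, where $S$ is a finite set of positive integers. An interval $[j4^r,(j+1)4^r)$ contains at most $2^r$ of the new points, so the density is still $1/2$. The part $J$ of this set in $\{1,\dots,4^r\}$ satisfies $2|J|-4^r=2^r$, and $J+4^k$ lies in the set for every $k>r$. Thus (2) holds, and the set is not $m$-free. ∎

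In particular, Theorem 1 fails for three letters. Apply the proof of (a) to the non-multiples of $3$, and give each multiple of $3$ a letter different from both its neighbors. The resulting sequence has runs of length at most two, and no game realizes it.

## §6. The Number of Words

Let $N_\sigma(\ell)$ be the number of different blocks of $\ell$ consecutive terms of $\sigma$. The limit $\Gamma(\sigma)=\lim N_\sigma(\ell)^{1/\ell}$ exists by submultiplicativity. Among sequences on $K$ letters with bounded runs, it comes arbitrarily near $K$. For optimal sequences the correct order is $\sqrt K$.

**Theorem 3.** *Let $K\ge2$. If a sequence $\sigma$ on $K$ letters is realized by a game, with any number of operations, then*

$$(1)\qquad \Gamma(\sigma)\le2\sqrt{K-1}.$$

*Some sequence on $K$ letters with $\Gamma(\sigma)\ge\sqrt{K-1}$ is realized by a game with $K+1$ operations.*

**Proof.** For the second statement, use (5.5) with a sequence $v_1,v_2,\dots$ which contains every finite word on $K-1$ letters.

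For the first, we combine Seidel's proof [9] of the asymptotic upper bound theorem for polytopes with a count of linearly independent functions. In the variables $x(1-R),\dots,x(\ell)$, consider the $M=K\ell+2(\ell+R)$ inequalities

$$(2)\qquad (1-P_i)x(n)\ge0\quad(1\le n\le\ell,\ 1\le i\le K),\qquad -1\le x(n)\le1\quad(1-R\le n\le\ell).$$

Label those of the first kind by $(n,i)$. We may disregard the bounded number of words which begin before $\sigma$ becomes uniquely optimal. For each remaining word $\omega$, a small positive multiple of a segment of $u$ gives a point at which exactly the inequalities $(n,\omega(n))$ are tight. Their linear parts are independent, being triangular. Such points therefore survive a small generic change in the constant terms, after which (2) defines a simple polytope of dimension $\ell+R$.

Choose a vertex $v_\omega$ of the face on which the inequalities $(n,\omega(n))$ are tight. Exactly $R$ further inequalities are tight there. They form one of at most $M^R$ sets $X$. Fix $X$, and consider only the words belonging to it. Their vertices are distinct vertices of the $\ell$-dimensional face defined by $X$. In this face $v_\omega$ has $\ell$ edges, the $n$-th of which is obtained by releasing $(n,\omega(n))$.

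Take a linear height function which separates the vertices, and let $S_\omega$ be the set of $n$ for which the $n$-th edge descends. Then $v_\omega$ is the lowest point of the face on which $X$ and the inequalities $(n,\omega(n))$, $n\in S_\omega$, are tight.

For $\omega'\in\{1,\dots,K\}^\ell$, let $f_\omega(\omega')$ be $1$ if $\omega'$ agrees with $\omega$ on $S_\omega$, and $0$ otherwise. We have $f_\omega(\omega)=1$, and $f_\omega(\omega')=0$ whenever $\omega'$ is one of our words and $v_{\omega'}$ is lower than $v_\omega$. Hence the $f_\omega$ are linearly independent.

The indicator of $\omega'(n)=1$ is one minus the sum of the indicators of $\omega'(n)=i$ for $i\ge2$. So the $f_\omega$ with $|S_\omega|\le\ell/2$ lie in a space of dimension at most

$$\sum_{j\le\ell/2}\binom{\ell}{j}(K-1)^j\le\big(2\sqrt{K-1}\big)^\ell .$$

Reversing the height function gives the same bound for the words with $|S_\omega|>\ell/2$. Thus

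$$N_\sigma(\ell)\le2M^R\big(2\sqrt{K-1}\big)^\ell+O(1),$$

and (1) follows. ∎

For $K=2$, Theorem 1 shows that the constant in (1) cannot be lowered. For $K\ge3$ we have not determined the best constant.

## §7. An Analogue for Solvency Games

In a solvency game [4], [6], a player with fortune $n\ge1$ chooses among finitely many actions so as to minimize the probability of ever reaching a fortune $\le0$. We consider the games in which action $i$ either wins one unit, with probability $\pi_i<1$, or loses $k$ units, with probability $\pi_{ik}$, $1\le k\le R$, and in which every action has positive expected gain. Put

$$(1)\qquad \chi_i(z)=1-\frac1{\pi_i}\Big(z-\sum_k\pi_{ik}z^{k+1}\Big),$$

and define $Q$ by

$$(2)\qquad Q(n)=0\ \ (n<0),\qquad Q(0)=1,\qquad \operatorname*{Max}_i\chi_iQ(n)=0\ \ (n\ge1).$$

By [6, Proposition 10], a rule assigning an action to each fortune is optimal if and only if it always selects a maximizing index in (2).

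**Theorem 4.** *Theorems 1, 2 and 3 remain true for these solvency games, with actions in place of operations and $n$ denoting the fortune.*

**Proof.** We have $\chi_i=(1-z)(1-P_i)$, where $P_i\ne0$ has non-negative coefficients and no constant term. So $u=-(1-z)Q$ satisfies (2.1). Our proofs of necessity and of the upper bounds used nothing more. Eventually constant sequences are realized by $R=1$, $\pi_1=3/4$, $\pi_2=2/3$. It therefore suffices to adapt Lemma 1.

In both applications of that lemma we may take the $E_i$ divisible by $z^2$, on dividing $F$ by $z^2$. They carry the translate $n\mapsto\sigma(n+1)$ as well as $\sigma$. Repeat the proof for this translate, with three changes:

- in (2.3), take $E_j^*=E_j+\delta z+\delta z^{N-1}$;
- in the cube $\Omega$, let the coefficients with index $0$ vary too;
- in (2.4), take $d(n)=0$ for $n<-1$, $d(-1)=-\zeta$, and $d(0)=1$.

Then (2.5) holds for $0\le n\le N$. Brouwer's theorem gives $T_id(n)=E_i^*[n]$ for $0\le n<N$. As before, $\operatorname{Min}_iT_id(n)=0$ for all $n\ge0$, and $\sigma(n+1)$ is the only minimizing index for $n\ge N$. The equation $T_jd(0)=0$ says that $T_j[0]=\zeta T_j[1]>0$. So the coefficients of each $HT_i$, up to its degree, are again positive.

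Choose $\xi>0$ so small that $S_i=H(\xi z)T_i(\xi z)/T_i[0]$ satisfies $S_i[k]\le S_i[k-1]/3$ for $k\ge1$, and put

$$\chi_i=(1-z)\Big(1-\frac z2\Big)S_i .$$

Then $\chi_i[0]=1$ and $\chi_i(1)=0$, and the coefficients $\chi_i[k]$ with $k\ge2$ are non-negative and not all zero. Hence $\chi_i$ has the form (1). The expected gain is $-\pi_i\chi_i'(1)=\pi_iS_i(1)/2>0$.

Finally, define $Q$, vanishing for $n<0$, by

$$\Big[(1-z)\Big(1-\frac z2\Big)H(\xi z)\Big]Q(n)=-\frac{\xi^n}{\zeta}\,d(n-1).$$

Then $Q(0)=1$, and

$$\chi_iQ(n)=-\frac{\xi^n}{\zeta\,T_i[0]}\,T_id(n-1).$$

Thus (2) holds, and $\sigma(n)$ is the only maximizing index for $n>N$. ∎
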